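# The Price of Wrong Reliability Weights: Minimax Profile-Loss Change Point Detection with Misspecified Variance Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted change point detectors locate human–LLM boundaries at a rate set by the precisions of the detector scores, yet they are run with proxies for those precisions. Existing explicit guarantees lose a factor $R$ when the proxies are wrong by a factor $R$. We show that the unavoidable loss depends on the shape of the noise. It has order $R$ for centered sub-Gaussian noise, $R^{1/2}$ for symmetric noise, and $R^{1/4}$ for symmetric unimodal noise, including Gaussian noise. The last two guarantees require no moments. More generally, we characterize the reliability coordinates in which changes can be counted and localized. With proxies $w_i$, precisions $v_i\ge w_i$, and symmetric unimodal noise, the coordinate $\sum_i w_i\,g(v_i/w_i)$ is attainable exactly when $\int_1^\infty g(r)^2r^{-5/2}\,dr<\infty$. For each noise shape, one polynomial-time profile scan attains all attainable coordinates simultaneously. Thresholded convex profile gains, including Huber gains at any cutoff, lose $R^{1/2}$ even on Gaussian scores.

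## 1 Introduction

Detector scores for the sentences of a mixed human–LLM document are unequally precise. Weighted change point detection (WCP; Li et al., 2026) and its Huber profile-loss version (RWCP; Tian et al., 2026) therefore measure spacing and localization error in cumulative reliability. With exact inverse-variance weights, a jump of size $\kappa$ among $N$ scores is located to within reliability mass of order $\log N/\kappa^2$.

The weights actually used come from token counts and model-based variance estimates. If they match the true precisions within a multiplicative range $R$, Theorem 4 of Li et al. (2026) loses a factor $R$ in both spacing and localization. The estimated-weight corollary of Tian et al. (2026) absorbs the mismatch into unspecified constants. A robust loss, however, also reweights each score according to its own residual. *How much of the reliability that the proxies miss can be recovered from the scores themselves?*

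We credit a unit having proxy $w$ and precision $v\ge w$ with mass $w\,g(v/w)$, for a nondecreasing function $g$. We then determine, up to universal constants, the factor $J(g)$ by which spacing and localization bounds must grow in this coordinate.

| Noise shape | Price $J(g)$ | Price for $g(r)=r\wedge R$ | Losses attaining it |
|---|---|---|---|
| Centered sub-Gaussian | $\sup_r g(r)$ | $R$ | quadratic |
| Symmetric | $\frac12\int_1^\infty g(r)r^{-3/2}dr$ | $2\sqrt R-1$ | flattened Huber mixtures |
| Symmetric unimodal | $\big(\frac32\int_1^\infty g(r)^2r^{-5/2}dr\big)^{1/2}$ | $(4\sqrt R-3)^{1/2}$ | sums of truncated absolute losses |

The last row rests on one inequality. Under symmetric unimodal noise, the population margin of a truncated absolute loss dominates the variance of the increments of any bounded loss with square-integrable derivative. We can therefore add a sharp cusp at zero, which rewards unexpectedly precise scores, at a constant cost in variance. The integral test expresses the square integrability of the cusp's slope.

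Profile gains in reliability coordinates come from Tian et al. (2026), and bounded segmentation losses from Fearnhead and Rigaill (2019). The critical power $r^{3/4}$ is implicit, up to logarithms, in work on Gaussian mean estimation with unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024). Our contribution is the exact criterion for every $g$, with arbitrary unequal proxies and three nonparametric noise classes, together with its simultaneous attainment and the barrier for convex gains. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Multiscale Profile Segmentation

We first define the coordinates to be compared, and then the losses and the search.

### 2.1 Noise shapes, gauges, and prices

Let $N\ge2$ and $0=\tau_0<\tau_1<\dots<\tau_{K+1}=N$. The scores are
$$
Y_i=\theta_j+v_i^{-1/2}\xi_i,\qquad \tau_{j-1}<i\le\tau_j,
$$
with jumps $\kappa_j=|\theta_{j+1}-\theta_j|>0$. The centers, boundaries, and precisions $v_i$ are unknown. Proxies $w_i$ are given.

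**Definition 2.1 (Noise shapes).** A variable $\xi$ belongs to

- $\mathsf C$ if $\mathbb E e^{s\xi}\le e^{s^2/2}$ for all real $s$;
- $\mathsf S$ if it is symmetric and $\mathbb P(|\xi|\le1)\ge1/2$;
- $\mathsf U$ if it belongs to $\mathsf S$ and has a density that is nonincreasing on $[0,\infty)$.

Each class is closed under multiplication by a constant in $(0,1]$. The standard normal and standard Cauchy laws belong to $\mathsf U$.

**Definition 2.2 (Gauge mass).** A *gauge* is a nondecreasing function $g:[1,\infty)\to(0,\infty)$. For $\kappa>0$ put
$$
\bar w_i=w_i\wedge\kappa^{-2},\qquad
\bar r_i=\frac{v_i\wedge\kappa^{-2}}{\bar w_i},\qquad
M_\kappa(A)=\sum_{i\in A}\bar w_i\,g(\bar r_i).
$$
The associated distance is $d_\kappa(a,b)=M_\kappa((a\wedge b,a\vee b])$. The *price* $J(g)$ for the classes $\mathsf C,\mathsf S,\mathsf U$ is given by the three rows of the table above.

The cap $\kappa^{-2}$ is inactive when $\kappa^2v_i\le1$, and the procedure does not use it. If $w_i\le v_i\le Rw_i$, the gauge $r\wedge R$ gives the true capped precision $M_\kappa(A)=\sum_{i\in A}(v_i\wedge\kappa^{-2})$.

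### 2.2 Loss families and sequential search

Let $m=\lceil\log_2N\rceil$. Let $\Omega$ be the set of probability vectors $\omega=(\omega_0,\dots,\omega_{m-1})$ whose entries are multiples of $1/(2m)$. Then $|\Omega|=\binom{3m-1}{m-1}\le8N^3$.

Write $\ell_k(x)=\min\{|x|,4^{1-k}\}$. Let $h_c$ be the Huber loss divided by $2c$, so that $h_c(x)=x^2/(4c)$ for $|x|\le c$ and $h_c(x)=|x|/2-c/4$ otherwise. The loss family $\mathcal R$ is $\{x^2/2\}$ for class $\mathsf C$. For the other two classes it is $\{\rho_\omega:\omega\in\Omega\}$, where
$$
\mathsf S:\ \ \rho_\omega=\frac12h_2+\frac12\sum_{k<m}\omega_kh_{2\cdot4^{-k}}-h_{64},
\qquad\quad
\mathsf U:\ \ \rho_\omega=\ell_0+\sum_{k<m}2^k\sqrt{\omega_k}\,\ell_k .
$$

For an interval $A$, set $\mathcal L_A(\theta)=\sum_{i\in A}\rho\{\sqrt{w_i}(Y_i-\theta)\}$. The profile gain is
$$
\Gamma^\rho_{s,e}(b)=\inf_{\theta\in\mathbb R}\mathcal L_{s:e}(\theta)-\inf_{\theta\in\mathbb R}\mathcal L_{s:b}(\theta)-\inf_{\theta\in\mathbb R}\mathcal L_{b+1:e}(\theta).
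$$
For $\delta\in(0,1)$, put $\Lambda=\log(16N^6/\delta)$ and $B=2^{16}\Lambda$.

Gauge mass is unobserved, so intervals cannot be sampled or ranked by it. We use a search that needs only the order of the scores.

> **Scan.** Start with $s=1$. Find the smallest $e$ such that $\Gamma^\rho_{s,e}(b)>2B$ for some $\rho\in\mathcal R$ and some $s\le b<e$. Report the boundary $e-1$, set $s=e$, and repeat. Stop when no such $e$ exists.

The inputs are the scores, the proxies, $\delta$, and the noise class. Each $\mathcal L_A$ is piecewise quadratic with $O(N\log N)$ knots, so all fits can be computed exactly in polynomial time.

## 3 Theoretical Guarantees

The upper bound combines a population margin for each loss, a loss matched to each gauge, and a uniform empirical bound. We state these steps and the recovery theorem, followed by the lower bounds.

**Assumption 3.1 (Proxies).** The numbers $w_i$ and $v_i$ are deterministic, with $0<w_i\le v_i<\infty$.

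**Assumption 3.2 (Noise).** The $\xi_i$ are independent and belong to one specified class among $\mathsf C,\mathsf S,\mathsf U$. Their laws may differ.

Two-sided proxies $c_wv_i\le\widehat w_i\le C_wv_i$ are covered by taking $w_i=\widehat w_i/C_w$ and $R=C_w/c_w$. Only $C_w$ must be known. We impose no bound on the centers, the jumps, or the spread of the proxies.

**Lemma 3.3 (Population margin).** Consider class $\mathsf S$ or $\mathsf U$, a loss $\rho=\rho_\omega$, and a variable $X$ in the class. The loss is even, Lipschitz, nondecreasing on $[0,\infty)$, and takes values in $[0,16]$. Put $D_t=\rho(X-t)-\rho(X)$ and $\mu(t)=\mathbb ED_t$.

1. For every real $t$, we have $\mathbb ED_t^2\le2^{14}\mu(t)$. In particular $\mu(t)\ge0$.
2. If $4^kX$ is also in the class for some $0\le k<m$, and $0\le t_0\le|t|\wedge4^{-k}$, then $\mu(t)\ge a_kt_0^2/64$. Here $a_k=4^k\omega_k$ for $\mathsf S$ and $a_k=8^k\sqrt{\omega_k}$ for $\mathsf U$.

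For an interval $A$ inside segment $j$, write $\mu_A(\theta)=\mathbb E\{\mathcal L_A(\theta)-\mathcal L_A(\theta_j)\}$. The next three results hold for each class under Assumptions 3.1 and 3.2.

**Lemma 3.4 (A loss for each gauge).** If $J(g)<\infty$, there is a loss $\rho\in\mathcal R$ such that, for every interval $A$ inside any segment $j$ and every $\kappa>0$,
$$
|\theta-\theta_j|\ge\frac\kappa2
\quad\Longrightarrow\quad
\mu_A(\theta)\ge\frac1{4608}\left\{\frac{\kappa^2M_\kappa(A)}{J(g)}-9\right\}.
$$

**Lemma 3.5 (Uniform empirical margin).** With probability at least $1-\delta$,
$$
\mathcal L_A(\theta)-\mathcal L_A(\theta_j)\ge\tfrac12\mu_A(\theta)-B
$$
for all $\rho\in\mathcal R$, all $j$, all intervals $A$ inside segment $j$, and all $\theta\in\mathbb R$.

**Theorem 3.6 (Recovery in all gauges).** There is a universal constant $C_\star$ for which the following holds with probability at least $1-\delta$. If $K=0$, the scan reports no boundary. If $K\ge1$, let $\kappa=\min_j\kappa_j$. Simultaneously for every gauge satisfying
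$$
\min_{1\le j\le K+1}M_\kappa((\tau_{j-1},\tau_j])\ge2C_\star J(g)\frac{\Lambda}{\kappa^2},
\tag{1}
$$
the scan reports exactly $K$ boundaries, and
$$
d_{\kappa_j}(\widehat\tau_j,\tau_j)\le C_\star J(g)\frac{\Lambda}{\kappa_j^2},\qquad j=1,\dots,K.
\tag{2}
$$

The lower bounds hold for every proxy sequence in the following regime.

**Assumption 3.7 (Weak jump).** The proxies, the jump $\kappa$, and the level $\delta\le1/500$ satisfy
$$
\varepsilon:=\kappa\max_i\sqrt{w_i}\le2^{-22},\qquad
\kappa^2\sum_{i=1}^Nw_i\ge L:=\log(1/\delta).
$$

**Theorem 3.8 (Minimax lower bound).** Suppose Assumption 3.7 holds. Fix a noise class and a gauge that is constant on $[\varepsilon^{-2},\infty)$. Consider models satisfying Assumptions 3.1 and 3.2 with at most one change, of size $\kappa$.

1. For every estimator $\widehat K$, some model in which each segment has mass at least $J(g)L/(384\kappa^2)$ satisfies $\mathbb P(\widehat K\ne K)>\delta$.
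2. For every estimator $\widehat\tau$, some one-change model in which each segment has mass at least $J(g)\sum_iw_i/24$ satisfies
$$
\mathbb P\left\{d_\kappa(\widehat\tau,\tau)\ge\frac{J(g)L}{384\kappa^2}\right\}>\delta .
$$

The noise can be taken bounded for $\mathsf C$, Rademacher for $\mathsf S$, and standard normal for $\mathsf U$.

When $\delta\le1/N$, we have $\Lambda\asymp L$, so the two theorems match up to universal constants. Call a gauge *attainable* if some procedure has the guarantee of Theorem 3.6 for that gauge, for all $N,w,\delta$, with a finite constant in place of $C_\star J(g)$.

**Corollary 3.9 (Integral test).** A gauge is attainable if and only if $J(g)<\infty$.

Thus the capped coordinate $\sum_iw_i^{1-a}v_i^a$, with $a\ge0$, is attainable exactly when $a=0$ for $\mathsf C$, $a<1/2$ for $\mathsf S$, and $a<3/4$ for $\mathsf U$. The test also resolves the endpoints. For $b>0$, the gauge $r^{1/2}(2b+\log r)^{-b}$ is attainable for $\mathsf S$ exactly when $b>1$. The gauge $r^{3/4}(2b+\log r)^{-b}$ is attainable for $\mathsf U$ exactly when $b>1/2$.

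**Corollary 3.10 (Weights wrong by a factor $R$).** Suppose $w_i\le v_i\le Rw_i$, and measure mass by $\sum_i(v_i\wedge\kappa^{-2})$. Without knowing $R$, the scan satisfies (1)–(2) with a price of order $R$, $R^{1/2}$, and $R^{1/4}$ for $\mathsf C$, $\mathsf S$, and $\mathsf U$, respectively. Under Assumption 3.7 with $R\le\varepsilon^{-2}$ and $\delta\le1/N$, these orders cannot be improved, even if $R$ is known. The order $R^{1/4}$ is also optimal for standard normal noise.

The linear factor of Li et al. (2026) is therefore necessary over sub-Gaussian noise and polynomially loose for Gaussian noise. The next result shows that convex gains cannot close that gap.

A *convex gain* is a profile gain computed from $\sum_{i\in A}\rho_i(Y_i-\theta)$, where each $\rho_i:\mathbb R\to\mathbb R$ is convex and coercive. The fits may be over $\mathbb R$ or over a fixed closed interval. A *convex alarm* is the event that at least one of countably many convex gains exceeds its threshold. The losses, intervals, splits, and thresholds may be chosen in any way that is independent of the scores. WCP and core RWCP report a boundary only on such an event.

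**Theorem 3.11 (Convexity barrier).** Suppose Assumption 3.7 holds, $\delta\le N^{-3}$, and $1<R\le\varepsilon^{-2}$. For every convex alarm $\mathcal E$, there is a model with standard normal noise and $v_i/w_i\in\{1,R\}$ in which one of the following holds.

1. There is no change, and $\mathbb P(\mathcal E)>\delta$.
2. There is one change of size $\kappa$, each segment has $\kappa^2\sum_iv_i\ge\sqrt R\,L/256$, and $\mathbb P(\mathcal E)\le1/2$.

## 4 Discussion and Conclusion

The shape of the noise determines how much unreported reliability can be used. With light tails alone, the proxies set the minimax rate. Symmetry reduces the price of a factor-$R$ error to its square root, and unimodality reduces it to its fourth root. Profile gains attain all three prices, but the last requires a nonconvex loss. This gives bounded losses a role beyond outlier resistance, since they improve the rate even when every score is Gaussian.

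The results assume independent scores, whereas both WCP and RWCP allow some dependence. The lower bounds concern weak jumps, and they match the upper bound in the logarithmic factor when $\delta$ is polynomially small. Our numerical constants are large and were not optimized, so practical use would require calibrating the threshold. We report no experiments and do not claim that any particular detector has symmetric scores.

## Appendix A: Related Work

**Weighted and robust segmentation.** Li et al. (2026) prove minimax localization in inverse-variance mass and give the factor-$R$ guarantee for estimated weights. Tian et al. (2026) replace weighted means by Huber profile fits and analyze their merge cost. Neither gives a lower bound for the cost of misspecification. Fearnhead and Rigaill (2019) use bounded losses to resist arbitrary outliers. Expanding an interval until a test rejects and then restarting is a standard search, used for example by Anastasiou and Fryzlewicz (2022).

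**Unknown variances.** For linear averages, the cost of approximate weights is classical and has order $R$ (Tukey, 1948). Nonlinear estimation of a common center with unknown variances is studied by Chierichetti et al. (2014), Pensia et al. (2019), Devroye et al. (2023), and Louati (2025). The lower bound of Liang and Yuan (2020) hides a fraction of order $R^{-3/4}$ of observations whose precision is $R$ times larger. Our Gaussian prior extends their two-point prior across all scales.

Compton and Valiant (2024) match that lower bound up to logarithms. Compton and Valiant (2025) and Han et al. (2026) attain two-point testing rates, up to polylogarithmic factors, for mixtures of symmetric log-concave laws and for heteroskedastic Gaussians, respectively. These are the closest results. They need no proxies and give instance-wise bounds for a single center, which our theorem does not supersede. They do not treat unequal proxies or multiple changes, and their logarithmic losses leave the integral test undecided.

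**Least favorable laws and convexity.** Minimizing Fisher information over a noise class goes back to Huber (1964), and over mixtures to Bickel and Collins (1983). The squared-cosine density used below is the classical minimizer on an interval; see Bickel (1981). Feng et al. (2024) characterize the best asymptotic variance of convex M-estimators through the density quantile function. Theorem 3.11 uses a related quantile comparison to obtain a finite-sample obstruction for entire scans.

## Appendix B: Theoretical Proofs

### B.1 Population geometry

**Proof of Lemma 3.3 for class $\mathsf U$.** The shape properties are immediate, and $\rho\le4+4\sum_{k\ge0}2^{-k}=12$. By symmetry we may take $t>0$. Let $p$ be the density of $X$, and put $H(t)=\mathbb P(|X|\le t)$. The function $H$ is concave, so $H(t)\ge t/2$ on $[0,1]$.

For every $c>0$,
$$
\frac{d}{dt}\mathbb E\min\{|X-t|,c\}=\int_0^c\{p(t-y)-p(t+y)\}\,dy\ge0,
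$$
which is a case of the inequality of Anderson (1955). Hence the margin of every $\ell_k$ is nonnegative and nondecreasing in $t$.

For $c=4$ and $t\le1$, the derivative equals $H(t)-\mathbb P(|X-4|<t)$. Since $2p(3)\le\mathbb P(1<X<3)\le1/4$, the subtracted term is at most $2tp(3)\le t/4\le H(t)/2$. Integrating and using concavity of $H$ gives
$$
\mathbb E\{\ell_0(X-t)-\ell_0(X)\}\ge\frac{tH(t)}4\ge\frac{t^2}8,\qquad0\le t\le1.
\tag{3}
$$
We have $\ell_k(x)=4^{-k}\ell_0(4^kx)$. Applying (3) to $4^kX$ at the shift $4^kt_0\le1$ yields
$$
\mu(t)\ge2^k\sqrt{\omega_k}\,4^{-k}\frac{(4^kt_0)^2}{8}=\frac{a_kt_0^2}{8}.
$$
This proves part 2.

For part 1, the inner product of $2^k\ell_k'$ and $2^l\ell_l'$ in $L^2(\mathbb R)$ is $8\cdot2^{-|k-l|}$. This Gram matrix has row sums at most $24$, and $\sum_k\omega_k=1$. Therefore $\|\rho'\|_2^2\le2(8+24)=64$.

Every interval of length $t$ has probability at most $H(t)$. For $t\le1$, Cauchy–Schwarz and (3) give
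$$
\mathbb ED_t^2\le t\int\rho'(y)^2\,\mathbb P(y\le X\le y+t)\,dy\le64\,tH(t)\le256\,\mu(t).
$$
For $t\ge1$, we have $D_t^2\le144$ and $\mu(t)\ge1/8$. ∎

**Proof of Lemma 3.3 for class $\mathsf S$.** On $[0,\infty)$ we have $h_c'(x)=\frac12\min\{x/c,1\}$, so $0\le\rho'\le1/2$. Direct evaluation gives $0\le\rho\le16$, $\rho(1)\le1/2$, and $\rho(48)\ge29/2$.

The second derivative is $\rho''=f-\frac1{128}\mathbf 1_{[-64,64]}$, where $f$ is a probability density on $[-2,2]$. It satisfies $f\ge1/8$ on that interval and $f(y)\ge a_k/8$ for $|y|\le2\cdot4^{-k}$.

For $t>0$, symmetry of $X$ gives
$$
\mu(t)=\mathbb E\left\{\frac{\rho(X+t)+\rho(X-t)}2-\rho(X)\right\}
=\frac12\mathbb E\int(t-|y-X|)_+\,\rho''(y)\,dy.
\tag{4}
$$
Thus $\mu(t)\ge\mu_+(t)-t^2/256$, where $\mu_+$ is the last expression with $f$ in place of $\rho''$. The function $\mu_+$ is convex, nondecreasing, and zero at the origin. Using $\mathbb P(|X|\le1)\ge1/2$, we treat four ranges.

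- For $t\le1$, we have $\mu_+(t)\ge t^2/32$, and hence $\mu(t)\ge\frac78\mu_+(t)\ge t^2/64$.
- For $1\le t\le4$, convexity gives $\mu_+(t)\ge t/32$, so $\mu(t)\ge1/64$.
- For $4\le t\le49$, we have $\mu(t)\ge(t-3)/4-t^2/256$. This concave function is at least $3/16$ at both endpoints.
- For $t\ge49$, the expression in braces in (4) is at least $\rho(48)-\rho(1)\ge14$ when $|X|\le1$. It is always at least $\rho(48)/2-16\ge-9$, because one of $|X\pm t|$ is at least $t$. Hence $\mu(t)\ge5/2$.

Consequently $\mu(t)\ge(t\wedge1)^2/64$. Since $|D_t|\le16(t\wedge1)$, part 1 follows.

For part 2, restricting to the event $|X|\le4^{-k}$ gives $\mu_+(t_0)\ge a_kt_0^2/32$. If $t\le1$, then $\mu(t)\ge\frac78\mu_+(t_0)\ge a_kt_0^2/64$. If $t\ge1$, then $\mu(t)\ge1/64\ge a_kt_0^2/64$. ∎

**Proof of Lemma 3.4.** Write $J=J(g)$. For class $\mathsf C$,
$$
\mu_A(\theta)=\frac12(\theta-\theta_j)^2\sum_{i\in A}w_i\ge\frac{\kappa^2M_\kappa(A)}{8J}.
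$$

Set $(\gamma,\beta)=(1,4)$ for $\mathsf S$ and $(\gamma,\beta)=(2,8)$ for $\mathsf U$, so that $a_k=\beta^k\omega_k^{1/\gamma}$. In both cases $J^\gamma=\mathbb Eg(Z)^\gamma$, where $Z$ is a Pareto variable with $\mathbb P(Z\ge16^k)=\beta^{-\gamma k}$. Monotonicity of $g$ gives
$$
J^\gamma\ge(1-\beta^{-\gamma})\sum_{k\ge0}g(16^{k+1})^\gamma\beta^{-\gamma(k+1)}.
$$
The numbers $q_k=\{g(16^{k+1})/(9J\beta^k)\}^\gamma$ therefore have sum at most $(\beta/9)^\gamma/(1-\beta^{-\gamma})\le1$.

Set $\omega_k=\lceil mq_k\rceil/(2m)$ for $k<m$. These entries sum to at most one, and we add the remainder to $\omega_0$. Then $\omega\in\Omega$ and $\omega_k\ge q_k/2$, so
$$
a_k\ge\frac{g(16^{k+1})}{18J}\quad(k<m),\qquad\quad g(16^{k+1})\le9J\,8^k\quad(k\ge0).
\tag{5}
$$

Fix $i\in A$. Put $k=\lfloor\log_{16}\bar r_i\rfloor$ and $X_i=\sqrt{w_i/v_i}\,\xi_i$. Since $16^k\le\bar r_i\le v_i/w_i$, the variable $4^kX_i$ is in the class. Also $\kappa^2\bar w_i\le1/\bar r_i\le16^{-k}$.

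If $k<m$, apply Lemma 3.3 with $t=\sqrt{w_i}(\theta-\theta_j)$ and $t_0=\kappa\sqrt{\bar w_i}/2$. By (5), unit $i$ contributes at least $\kappa^2\bar w_ig(\bar r_i)/(4608J)$ to $\mu_A(\theta)$.

If $k\ge m$, its contribution is nonnegative, and (5) gives $\kappa^2\bar w_ig(\bar r_i)\le9J2^{-k}\le9J/N$. Summing over $i\in A$ proves the claim. ∎

### B.2 Stochastic control and exact recovery

**Proof of Lemma 3.5.** For class $\mathsf C$, put $W=\sum_{i\in A}w_i$, $Z=\sum_{i\in A}w_iv_i^{-1/2}\xi_i$, and $u=\theta-\theta_j$. Then
$$
\mathcal L_A(\theta)-\mathcal L_A(\theta_j)=\frac{Wu^2}2-uZ\ge\frac{Wu^2}4-\frac{Z^2}W .
$$
The variable $Z$ is sub-Gaussian with variance proxy at most $W$. Thus $\mathbb P(Z^2>2W\Lambda)\le2e^{-\Lambda}$, and a union bound over intervals suffices.

For the other classes, fix $\rho$ and $A$, and let $\lambda=2^{-15}$. Lemma 3.3 and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give $\mathbb Ee^{-\lambda D_t}\le e^{-\lambda\mu(t)/2}$. By independence and Markov's inequality, each fixed $\theta$ satisfies
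$$
\mathbb P\{\mathcal L_A(\theta)-\mathcal L_A(\theta_j)<\tfrac12\mu_A(\theta)-2^{15}\Lambda\}\le e^{-\Lambda}.
\tag{6}
$$

To make this uniform in $\theta$, let $f_i(\theta)=\rho\{\sqrt{w_i}(Y_i-\theta)\}$ and $V(I)=\sum_{i\in A}\int_I|f_i'|$. Each $f_i$ has total variation at most $32$. The measure $I\mapsto\mathbb EV(I)$ is nonatomic and has total mass at most $32N$. We can therefore partition $\mathbb R$ into $N$ deterministic intervals $I$ with $\mathbb EV(I)\le32$. Choose a point $\theta_I$ in each.

The variable $V(I)/32$ is a sum of independent $[0,1]$-valued variables with total mean at most one. Hence $\mathbb Ee^{V(I)/32}\le e^{e-1}\le e^2$, and
$$
\mathbb P\{V(I)>32(\Lambda+2)\}\le e^{-\Lambda}.
\tag{7}
$$
For $\theta\in I$, we have $|\mathcal L_A(\theta)-\mathcal L_A(\theta_I)|\le V(I)$ and $|\mu_A(\theta)-\mu_A(\theta_I)|\le32$. Outside the events (6) at $\theta_I$ and (7), the claimed inequality therefore holds throughout $I$ with deficit at most
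$$
2^{15}\Lambda+32(\Lambda+2)+16\le B.
$$
There are at most $8N^3\cdot N^2\cdot N$ triples $(\rho,A,I)$. The total failure probability is at most $16N^6e^{-\Lambda}=\delta$. ∎

**Proof of Theorem 3.6.** Take $C_\star=2^{32}$ and work on the event of Lemma 3.5. This event does not depend on the gauge.

If $[s,e]$ lies inside segment $j$, the parent fit is at most $\mathcal L_{s:e}(\theta_j)$. Each child fit improves on $\theta_j$ by at most $B$. Every gain on that interval is thus at most $2B$, which settles the case $K=0$.

Now fix a gauge satisfying (1), and use its loss from Lemma 3.4. Call a set $A$ *$\kappa'$-heavy* if $\kappa'^2M_{\kappa'}(A)\ge C_\star J(g)\Lambda$.

Suppose $A=[s,\tau_j]$ lies in segment $j$ and is $\kappa$-heavy. Suppose $A'=(\tau_j,e]$ lies in segment $j+1$ and is $\kappa'$-heavy for some $\kappa'\in\{\kappa,\kappa_j\}$. Every $\theta$ is at distance at least $\kappa_j/2$ from one of the two centers. Evaluating the child fits at their true centers and applying Lemmas 3.4 and 3.5 gives
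$$
\Gamma^\rho_{s,e}(\tau_j)\ge\frac12\inf_\theta\{\mu_A(\theta)+\mu_{A'}(\theta)\}-2B
\ge\frac{C_\star\Lambda-9}{9216}-2B>2B.
\tag{8}
$$

We show by induction that pass $j$ of the scan starts at a point $s$ of segment $j$ for which $[s,\tau_j]$ is $\kappa$-heavy. For $j=1$ this follows from (1).

During pass $j\le K$, no endpoint $e\le\tau_j$ triggers a report. By (1) and (8), some endpoint $e\le\tau_{j+1}$ does. Hence $\tau_j\le\widehat\tau_j<\tau_{j+1}$.

The endpoint $\widehat\tau_j$ did not trigger a report. By (8), the possibly empty interval $(\tau_j,\widehat\tau_j]$ is neither $\kappa_j$-heavy nor $\kappa$-heavy. The first fact gives (2). The second, together with (1), shows that $(\widehat\tau_j,\tau_{j+1}]$ is $\kappa$-heavy, which continues the induction. Pass $K+1$ stays inside the last segment and reports nothing. ∎

### B.3 Lower bounds

Put $t_i=\kappa\sqrt{w_i}\le\varepsilon$ and $T(A)=\sum_{i\in A}t_i^2$. Call an interval *short* if $L/64\le T(A)\le L/32$. Since $t_i^2\le L/64$, a short interval can be built by adding consecutive units until $T$ first reaches $L/64$.

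We use three standard facts.

- If two laws have Hellinger affinity $\mathfrak a=\int\sqrt{dP\,dQ}$, the two error probabilities of any test sum to at least $\mathfrak a^2/2$. Affinity multiplies over independent coordinates.
- A density $p$ with finite Fisher information $I(p)=4\|(\sqrt p)'\|_2^2$ has affinity at least $1-t^2I(p)/8$ with its translate by $t$.
- A sum of independent $[0,b]$-valued variables with mean at least $u$ falls below $u/2$ with probability at most $e^{-u/(8b)}$.

**Lemma B.1 (Hidden reliability).** In the setting of Theorem 3.8, let $0<t\le\varepsilon$. There are a random ratio $r\ge1$ and, for each $\eta\in\{-1,1\}$, conditional laws of $\xi$ given $r$ that belong to the class, with the following properties. The law of $r$ does not depend on $\eta$, and $\mathbb Eg(r)\ge J(g)/3$. The two marginal laws of $\eta t/2+r^{-1/2}\xi$ have affinity at least $e^{-4t^2}$.

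*Proof.* Write $J=J(g)$. Because $t$ is small, it suffices to obtain affinity at least $1-3t^2$.

*Class $\mathsf U$.* Take $\xi$ standard normal. Give $r$ the law $G$ with density
$$
\frac{g(r)}{2J}\cdot\frac32r^{-5/2}\quad\text{on }(1,\infty),
$$
and put the remaining mass at $1$. By Cauchy–Schwarz, $G\{1\}\ge1/2$. Moreover $\int g\,dG\ge J/2$.

Let $\varphi_a$ be the $N(0,1/a)$ density and let $p=\int\varphi_a\,dG(a)$. Then $p\ge\varphi_1/2$. The density $p$ is absolutely continuous because $g$ is bounded, and hence $\int\sqrt a\,dG(a)<\infty$. For $a,b\ge1$, a Gaussian integral gives
$$
\int\frac{\varphi_a'\varphi_b'}{\varphi_1}=\left(\frac{ab}{a+b-1}\right)^{3/2}\le(a\wedge b)^{3/2}.
$$
Therefore
$$
I(p)\le2\iint(a\wedge b)^{3/2}\,dG(a)\,dG(b).
\tag{9}
$$

Pairs with $a=1$ or $b=1$ contribute at most one to the double integral. For the others, substitute $y=a^{-3/2}$ and put $u(y)=g(y^{-2/3})/(2J)$, so that $\|u\|_{L^2(0,1)}=1/2$. By Cauchy–Schwarz and Hardy's inequality, they contribute
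$$
\int_0^1\!\!\int_0^1\frac{u(y)u(z)}{y\vee z}\,dy\,dz
=2\int_0^1u(y)\,\frac1y\int_0^yu(z)\,dz\,dy\le4\|u\|_2^2=1.
$$
Thus $I(p)\le4$, and the affinity is at least $1-t^2/2$.

*Class $\mathsf S$.* Let $X$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. Set $r=X^{-2}$ and $\xi=\operatorname{sign}X$. Given $r$, the variable $\xi$ is Rademacher, and $r^{-1/2}\xi=X$. The affinity is at least $1-\pi^2t^2/8$. Chebyshev's inequality for two nonincreasing functions gives
$$
\mathbb Eg(r)=2\int_0^1g(x^{-2})\cos^2(\pi x/2)\,dx\ge\int_0^1g(x^{-2})\,dx=J.
$$

*Class $\mathsf C$.* We specify the observation $\eta t/2+r^{-1/2}\xi$ directly.

- With probability $1/3$, take $r=\varepsilon^{-2}$. The observation is $\pm\varepsilon/2$ with probabilities $\frac12(1\pm\eta t/\varepsilon)$.
- With probability $2/3$, take $r=1$. The observation is $\pm\varepsilon/2$ with probabilities $\frac14(1\mp\eta t/\varepsilon)$, and $\pm1/2$ with probabilities $\frac14(1\pm3\eta t)$.

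In both cases the conditional mean is $\eta t/2$ and $|\xi|\le1$. Hoeffding's lemma places $\xi$ in $\mathsf C$. Also $\mathbb Eg(r)\ge g(\varepsilon^{-2})/3=J/3$.

Marginally, each of $\pm\varepsilon/2$ has probability $1/3$, while $\pm1/2$ has probability $\frac16(1\pm3\eta t)$. The affinity is $\frac23+\frac13\sqrt{1-9t^2}\ge1-3t^2$. ∎

**Proof of Theorem 3.8.** Use the centers $\pm\kappa/2$. Generate the variables $\sqrt{w_i}Y_i$ independently by Lemma B.1 with $t=t_i$, and set $v_i=w_ir_i$. Conditional on the ratios, this is a model satisfying Assumptions 3.1 and 3.2. Since $g$ is constant beyond $\varepsilon^{-2}$,
$$
\kappa^2M_\kappa(A)=\sum_{i\in A}t_i^2g(r_i).
$$

For each class, the definition of $J=J(g)$ gives $J\ge\varepsilon^{3/2}g(\varepsilon^{-2})$. Each summand is therefore at most $J\sqrt\varepsilon$, and the sum has mean at least $JT(A)/3$. Whenever $T(A)\ge L/64$, it follows that
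$$
\mathbb P\{\kappa^2M_\kappa(A)<JT(A)/6\}\le\exp\left\{-\frac{T(A)}{24\sqrt\varepsilon}\right\}\le\delta.
\tag{10}
$$

For part 2, choose $\tau^*$ such that $T([1,\tau^*])$ is within $\varepsilon^2$ of $T([1,N])/2$. Choose short intervals $(\tau_-,\tau^*]$ and $(\tau^*,\tau_+]$. Each of the outer intervals $[1,\tau_-]$ and $(\tau_+,N]$ has $T$-mass at least $T([1,N])/4$.

Call the ratios *good* if the event in (10) occurs for none of these four intervals. They are good with probability at least $1-4\delta$. Good ratios give the stated segment masses for a change at either $\tau_-$ or $\tau_+$.

The marginal laws for these two changes differ only on $(\tau_-,\tau_+]$, whose $T$-mass is at most $L/16$. Their affinity is at least $e^{-L/4}$. Consider the test that chooses $\tau_+$ when $\widehat\tau\ge\tau^*$. Under one of the two laws it errs with probability at least $\sqrt\delta/4$.

An error places an entire short interval between $\widehat\tau$ and the true change. For good ratios, this forces $d_\kappa(\widehat\tau,\tau)\ge JL/(384\kappa^2)$. The probability of an error with good ratios is at least $\sqrt\delta/4-4\delta>\delta$. Hence some fixed good ratio vector has conditional error probability greater than $\delta$.

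For part 1, let $A$ be a short terminal interval. Compare no change with a change immediately before $A$. The affinity is again at least $e^{-L/4}$. Apply (10) to $A$ and its complement, and repeat the argument with the test determined by $\widehat K$. ∎

**Proof of Corollary 3.9.** Sufficiency is Theorem 3.6. Conversely, suppose $g$ is attainable with constant $C_g$. Take $w_i=1$, $\kappa=\varepsilon\le2^{-22}$, and $\delta=1/N$. For large $N$, Assumption 3.7 holds and $\Lambda\le8L$.

Apply part 1 of Theorem 3.8 to $g_\varepsilon(r)=g(r\wedge\varepsilon^{-2})$. Since $g_\varepsilon\le g$, attainability forces $16C_g>J(g_\varepsilon)/384$. As $\varepsilon\downarrow0$, the price $J(g_\varepsilon)$ increases to $J(g)$, which is therefore finite. ∎

**Proof of Corollary 3.10.** Apply Theorems 3.6 and 3.8 with $g(r)=r\wedge R$. It remains to place the lower-bound models within $v_i\le Rw_i$.

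Replace $r_i$ by $r_i\wedge R$ and multiply $\xi_i$ by $\sqrt{(r_i\wedge R)/r_i}$. This preserves the scores, the masses, and the noise class. In the Gaussian construction we may instead truncate $r_i$ and keep $\xi_i$ standard normal. Doing so preserves $g(r_i)$ and can only decrease the right side of (9). ∎

### B.4 The convexity barrier

**Proof of Theorem 3.11.** We first decompose a convex gain into monotone parts. We then compare a normal scale mixture with a single normal law.

*Monotone parts.* Let $\mathcal L_1$ and $\mathcal L_2$ be the convex losses of the left and right children. Integrating over the parameter set, define
$$
\Gamma^+=\int\big(\min\{\mathcal L_1',-\mathcal L_2'\}\big)_+,\qquad
\Gamma^-=\int\big(\min\{-\mathcal L_1',\mathcal L_2'\}\big)_+ .
$$
Suppose the children have minimizers $u_1\le u_2$, and choose a pooled minimizer $u\in[u_1,u_2]$. The gain is
$$
\int_{u_1}^u\mathcal L_1'+\int_u^{u_2}(-\mathcal L_2').
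$$
Almost everywhere, $0\le\mathcal L_1'\le-\mathcal L_2'$ on $(u_1,u)$, and $0\le-\mathcal L_2'\le\mathcal L_1'$ on $(u,u_2)$. The integrand of $\Gamma^+$ vanishes elsewhere, and $\Gamma^-=0$. The case $u_1\ge u_2$ is symmetric. In all cases the gain equals $\max\{\Gamma^+,\Gamma^-\}$.

By convexity, each $\mathcal L_a'(\theta)$ is nonincreasing in its scores. Thus $\Gamma^+$ is nonincreasing in the left scores and nondecreasing in the right scores. For $\Gamma^-$ the directions are reversed.

*Quantile comparison.* Independently set $r_i=R$ with probability $\alpha=1/(2\sqrt R)$, and $r_i=1$ otherwise. Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density. The variable $r_i^{-1/2}\xi_i$ has distribution function
$$
F(x)=(1-\alpha)\Phi(x)+\alpha\Phi(\sqrt R\,x).
$$
The function $\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $\varphi(\Phi^{-1}(F(x)))\ge(1-\alpha)\varphi(x)$. Also
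$$
F'(x)\le(3/2-\alpha)\varphi(x)\le2(1-\alpha)\varphi(x).
$$
Hence $\Phi^{-1}\circ F$ is $2$-Lipschitz. Its increasing inverse $Q$ satisfies
$$
Q(z)\le Q(z)+t\le Q(z+2t),\qquad t\ge0.
\tag{11}
$$

*Bounding the power.* Under the no-change mixture with center zero, write $\sqrt{w_i}Y_i=Q(Z_i)$ with $Z\sim N(0,I_N)$. Let $\mathcal E(Z)$ denote the alarm event for these scores. If the first conclusion of the theorem fails for every ratio vector, then $\mathbb P\{\mathcal E(Z)\}\le\delta$.

Now add $\kappa$ to the scores on a short terminal interval $A$. Suppose some $\Gamma^+$ with split $b$ exceeds its threshold on the shifted scores. By monotonicity and (11), the event $\mathcal E(Z+h)$ occurs for
$$
h_i=2t_i\mathbf 1\{i\in A,\ i>b\}.
$$
For $\Gamma^-$, the same holds with $i\le b$ in place of $i>b$.

At most $2N$ vectors $h$ arise, however many losses and intervals are scanned. Each has $\|h\|^2\le4T(A)\le L/8$. Cauchy–Schwarz with the Gaussian likelihood ratio gives
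$$
\mathbb P\{\mathcal E(Z+h)\}\le\sqrt\delta\,e^{\|h\|^2/2}\le\delta^{7/16}.
$$
This bound also holds when the alarm uses independent randomization. The power under the one-change mixture is therefore at most $2N\delta^{7/16}\le2N^{-5/16}\le1/4$, since $N\ge L/\varepsilon^2\ge2^{44}$.

*Segment masses.* Each of the two segments $I$ has $T(I)\ge L/64$, and $\alpha\ge\varepsilon/2$. Hence
$$
\mathbb P\left\{\sum_{i\in I}t_i^2\mathbf 1\{r_i=R\}<\frac{\alpha T(I)}2\right\}
\le\exp\left\{-\frac{\alpha T(I)}{8\varepsilon^2}\right\}\le\delta .
$$
With probability at least $1-2\delta>1/2$, both segments therefore satisfy
$$
\kappa^2\sum_{i\in I}v_i\ge\frac{R\alpha L}{128}=\frac{\sqrt R\,L}{256}.
$$
Since the average power is at most $1/4$, one such ratio vector has power at most $1/2$. This is the second conclusion. ∎
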